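# Minimax wavelet estimation in an indirect regression model with unknown mixing weights

Claude

*Autonomous unpublished manuscript*

**Abstract** Each observation is a noisy value of one of $m$ unknown curves. The index of the curve is hidden, and its distribution changes from one observation to another. Chesneau and Fadili estimated the curves when these distributions are known, and asked what can be done when they are not. We determine the minimax rate, in probability and without logarithmic loss, when the distributions are unknown and constant on blocks. The noise is only assumed to be centered with bounded variance, and no anchor condition is imposed. The rate is sharp simultaneously in the sample size, the block length, the conditioning of the weights and the distance between the curves. For well-conditioned weights and separated curves, blocks of two observations give the same rate as observed labels. The upper bounds also cover slowly varying weights and dependent labels.

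**Keywords** indirect nonparametric regression · unknown varying concentrations · minimax rate · Besov balls · wavelets.

**Mathematics Subject Classification** 62G08, 62C20, 62H30.

## 1 Introduction

We observe $(X_1,Y_1),\ldots,(X_n,Y_n)$, where

$$Y_i=f_{V_i}(X_i)+\xi_i. \tag{1}$$

The $X_i$ are uniform on $[0,1]$, the $\xi_i$ are identically distributed with an unknown law, and the labels $V_i\in\{1,\ldots,m\}$ are hidden. All these variables are independent, and $m\ge2$ is known. The weights $w_d(i)=\mathbb P(V_i=d)$ may depend on $i$. We wish to recover $f_1,\ldots,f_m$.

Chesneau and Fadili [4] take the weights as known. Following Maiboroda [15], they invert the Gram matrix of the weights to isolate one curve. Their wavelet estimators reach the rate $(z_n/n)^{2s/(2s+1)}$, up to a logarithm for the adaptive one, where $z_n$ is a diagonal entry of the inverse. They leave open the case of unknown weights, which is our subject. The curves can then be recovered only up to one global relabelling.

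**Examples of application** In the sensor network described in [4], $w_d(i)$ is the probability that the $i$-th message comes from sensor $d$. The receiver seldom knows this probability, but may expect it to be similar for consecutive messages. Data pooled from many small sites, each with its own unknown composition, have the same structure. In both cases the weights may be too numerous to be estimated consistently.

Mixtures with unknown group-dependent weights are studied in [11] and, with minimax rates for densities, by Fan, Ke and Shi [6]. These works identify the components through irreducibility or anchor conditions. For mixtures of nonparametric regressions, [10, 12, 2] obtain identification and estimation results under conditions such as Gaussian errors, non-parallel curves or distinct proportions.

The closest identification result is that of Gassiat and Rousseau [7]. For constant curves and unknown noise, they show that two consecutive observations identify the model if the joint law of their labels has full rank. They obtain the $\sqrt n$ rate at a fixed parameter. For hidden Markov models, Lehéricy [14] gives state-by-state adaptive rates, and Abraham, Gassiat and Naulet [1] find sharp rates near the independent case for two states. For i.i.d. location mixtures with a known kernel, the worst-case rate $n^{-1/(4m-2)}$ is due to [9, 18]. We know of no minimax result for (1) with unknown varying weights.

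**Contributions** Suppose that the weights are constant on blocks of $L+1$ observations, that the inverse of their Gram matrix has norm at most $z$, and that the curves are at distance of order $\Delta$. We prove that the minimax rate for the integrated squared error, at smoothness $s\ge1/2$, is

$$R_n=n^{-\frac{2s}{2s+1}}+\min\left\{\Delta^2,\ \Big(\frac{z_*}{n}\Big)^{\frac{2s}{2s+1}}+\frac{z_*}{n\Delta^{2m}}\right\},\qquad z_*=z+\frac{z^2}{L\Delta^{2m-2}}. \tag{2}$$

Our method does not estimate the weights. It learns substitutes for the dual vectors of [4], after which the wavelet estimators of that paper can be applied. The main tool is a sharp rigidity inequality: an invertible linear map that nearly sends $m$ translates of one law to $m$ translates of another is nearly a permutation.

**Paper organization** Section 2 lists the assumptions and Section 3 fixes the wavelet notation. Section 4 constructs the estimators, and Section 5 contains the theorems. Section 6 discusses what remains open. All proofs are in Section 7.

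## 2 Model assumptions

We write $\langle a,b\rangle_n=n^{-1}\sum_i a(i)b(i)$, with norm $\|\cdot\|_n$. Euclidean and Frobenius norms are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. The $n\times m$ matrix $W$ has columns $w_d$ and rows $w(i)^T$. A constant $M\ge1$ is fixed, whereas $\Delta$, $z$ and $L$ may depend on $n$.

**Assumption on $(\xi_i)$.** We have $\mathbb E\xi_1=0$ and $\mathbb E\xi_1^2\le M^2$.

**Assumptions on $(f_d)$.** For every $d$ and every finite increasing sequence $(x_l)$,

$$\sup_x|f_d(x)|\le M,\qquad \sum_l|f_d(x_{l+1})-f_d(x_l)|^2\le M^2. \tag{3}$$

This allows both $1/2$-Hölder functions and functions of bounded variation. Moreover, for a given $\Delta\in(0,1]$,

$$\sup_x\max_{d,d'}|f_d(x)-f_{d'}(x)|\le M\Delta,\qquad \mathrm{Leb}\Big\{x:\min_{d\ne d'}|f_d(x)-f_{d'}(x)|\ge\Delta\Big\}\ge\frac1M. \tag{4}$$

The set in (4) is unknown. Outside it, the curves may cross or coincide. Fixed bounded curves satisfy (4), for some $\Delta$ and $M$, as soon as they take $m$ distinct values on a set of positive measure.

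**Assumptions on $(V_i)$.** We are given a symmetric $n\times n$ matrix $K$ with *zero diagonal*, which indicates which observations are neighbours. Set

$$L=\frac{n}{|K|^2},\qquad \Gamma=\frac1nW^TKW.$$

We suppose that $\Gamma$ is nonsingular and that $S=(\Gamma^2)^{-1/4}$ satisfies, for some unknown $z\ge1$,

$$\|S\|^2\le z,\qquad \|KWSv\|_n\le M|v|\quad(v\in\mathbb R^m). \tag{5}$$

In the *block model*, the sample is divided into at least $m$ blocks of size $L+1$, and $w(i)$ is constant on each. We take $K_{ii'}=1/L$ for distinct indices of the same block, and $0$ otherwise. Then $KW=W$ and $\Gamma$ is the Gram matrix of [4]. Condition (5) reduces to $\|\Gamma^{-1}\|\le z$.

Whenever $\|K\|\le1$, the second condition in (5) follows from the first if $M^2\ge z$. This applies to $K_{i,i\pm1}=1/2$, a natural choice for slowly varying weights. Weights equal to $0$ or $1$ are allowed. Our upper bounds therefore hold conditionally on any label sequence that satisfies (5) and is independent of the $(X_i,\xi_i)$. With this last $K$, the matrix $\Gamma$ then consists of the symmetrized transition frequencies of the labels.

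With $z_*$ as in (2), we put

$$\epsilon=\sqrt{z_*/n},\qquad \eta=\epsilon/\Delta^{m+1}.$$

*Remark 1* Let $b_1,b_2$ be smooth bumps with disjoint supports.

(i) The Gram condition of [4] alone does not suffice. Draw the rows of $W$ independently and uniformly from $\{(1,0),(0,1)\}$, so that $W^TW/n\to I/2$. The pairs of curves $\pm(b_1+b_2)$ and $\pm(b_1-b_2)$ give the same law for the data.

(ii) Pairwise distinct curves do not suffice either. If $w_2\ge w_1$, the curves $(b_1,b_2,0)$ with weights $(w_1,w_2,w_3)$ give the same law as $(b_1+b_2,b_2,0)$ with weights $(w_1,w_2-w_1,w_3+w_1)$.

## 3 Wavelets and Besov balls

**Wavelet basis.** We use a boundary-corrected orthonormal Daubechies basis $\{\phi_{j_\circ,k}\}\cup\{\psi_{j,k}:j\ge j_\circ\}$ of $\mathbb L^2([0,1])$, with regularity greater than $s$. The coefficients of a function are denoted by $\alpha_{j,k}$ and $\beta_{j,k}$, for $0\le k<2^j$.

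**Besov balls.** For $s>0$ and $p,r\ge1$, the ball $B^s_{p,r}(M)$ is defined by

$$\|(\alpha_{j_\circ,k})_k\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\|(\beta_{j,k})_k\|_{\ell^p}\Big)_{j\ge j_\circ}\Big\|_{\ell^r}\le M.$$

## 4 Estimators

**Estimated dual vectors.** We seek vectors $\widehat a_\nu\in\mathbb R^n$ of small norm with $\langle\widehat a_\nu,w_d\rangle_n\approx\delta_{\nu,d}$. Steps 1 and 2 find an $m$-dimensional space containing such vectors. Steps 3 and 4 find the right basis of this space, using the fact that all curves share one noise law.

Start from $I_0=\{1,\ldots,n\}$. For $l=1,\ldots,4$, form $I_l$ by keeping each index of $I_{l-1}$ independently with probability $1/2$, and write

$$\mathbb P_l[u]=\frac{2^l}{n}\sum_{i\in I_{l-1}\setminus I_l}u(i).$$

Let $\tau=1/(8mM)$ and $\mathbf e(y)=(e^{\mathrm ik\tau y})_{0\le k\le m+1}$. For $\theta\in\mathbb R^m$, let $\mathcal V(\theta)$ be the $m\times(m+2)$ matrix with rows $\mathbf e(\theta_d)^T$. The *gaps* of $\theta$ are the numbers $|\theta_d-\theta_{d'}|$ with $d\ne d'$.

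*Step 1.* Cut $[0,1]$ into $D=\lceil32mM^3/\Delta^2\rceil$ equal cells. Let $\chi(x,y)\in\mathbb R^{2mD}$ have coordinates $\sqrt D\,\mathbf 1_I(x)\cos(k\tau y)$ and $\sqrt D\,\mathbf 1_I(x)\sin(k\tau y)$, where $I$ is a cell and $0\le k<m$. Put

$$b(i)=2\sum_{i'\notin I_1}K_{ii'}\chi(X_{i'},Y_{i'}).$$

Each coordinate of $b$ is a vector of $\mathbb R^n$. Take a $\langle\cdot,\cdot\rangle_n$-orthonormal basis of their span, and let $o(i)$ collect the $i$-th entries of its elements.

*Step 2.* Let the columns of $O$ be the $m$ leading left singular vectors of $\mathbb P_2[o\,\chi(X,Y)^T]$. Put $a(i)=O^To(i)$, so that $n^{-1}\sum_ia(i)a(i)^T$ is the identity.

*Step 3.* For $j\ge0$, let $N_j$ be the $\mathbb R^m$-valued histogram equal to $2^j\mathbb P_3[aY\mathbf 1_I(X)]$ on each dyadic interval $I$ of length $2^{-j}$.

Consider pairs $\vartheta=(B,\varphi)$, where $B$ is a real $m\times m$ matrix, $\varphi\in\mathbb C^{m+2}$, and

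$$\|B\|\le4,\qquad \|B^{-1}\|\le\sqrt n,\qquad \varphi_0=1,\qquad |\varphi_k-1|\le1/3.$$

The *level* $j=j(\vartheta)$ is defined by $2^{-j-1}<\|B^{-1}\|/\sqrt n\le2^{-j}$. Let $\theta^\vartheta(x)$ be the projection of $B^{-1}N_j(x)$ onto $[-M,M]^m$. We call $\vartheta$ a *candidate* if

- all gaps of $\theta^\vartheta$ are at least $\Delta/2$ on a set of measure at least $1/(2M)$;
- all gaps of $\theta^\vartheta$ are at most $2M\Delta$ outside a set of measure at most $1/(8M)$.

*Step 4.* View $\mathbb C^{m\times(m+2)}$ as a real Euclidean space. For a candidate $\vartheta$, define on this space the convex function

$$Q_\vartheta(x,U)=\min_{u\in\mathbb R^m}\Big\{\Big|B^{-1}U-\big(\varphi_ke^{\mathrm ik\tau\theta^\vartheta_d(x)}(1+\mathrm ik\tau u_d)\big)_{d,k}\Big|+|u|^2\Big\}. \tag{6}$$

Let $Q^*_\vartheta(x,\cdot)$ be its convex conjugate. Let $T_{\vartheta,\vartheta'}(x)$ be the minimizer of least norm of $T\mapsto Q^*_\vartheta(x,T)+Q^*_{\vartheta'}(x,-T)$. Given a constant $\kappa$, accept $\vartheta$ if, for every candidate $\vartheta'$,

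$$\mathbb P_4\big[\langle T_{\vartheta,\vartheta'}(X),a\,\mathbf e(Y)^T\rangle\big]-\int_0^1Q^*_\vartheta(x,T_{\vartheta,\vartheta'}(x))\,dx\le\kappa\big(2^{-j(\vartheta)}+2^{-j(\vartheta')}\big). \tag{7}$$

Choose an accepted candidate $\widehat\vartheta=(\widehat B,\widehat\varphi)$ of largest level, and set

$$\widehat a_\nu(i)=16\cdot\mathbf 1_{I_4}(i)\,\big(\widehat B^{-1}a(i)\big)_\nu.$$

If a step cannot be carried out, set $\widehat a_\nu\equiv1$.

*Remark 2* The construction does not use $z$, $s$ or the noise law. Deleting a diagonal to remove a bias is also done in [6]. Step 2 plays the part of the preliminary separating direction in [1]. Step 4 combines estimation by pairwise tests [3] with tests obtained from convex duality [8].

**Linear estimator.** From here on we follow [4], with $\widehat a_\nu$ in place of the exact dual vector. Let $\widehat z=\|\widehat a_\nu\|_n^2$, and choose $j_0\ge j_\circ$ with $2^{j_0}\asymp(n/\widehat z)^{1/(2s+1)}$. Define

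$$\widehat\alpha_{j,k}=\frac1n\sum_i\widehat a_\nu(i)Y_i\phi_{j,k}(X_i),\qquad \widehat f^L_\nu=\sum_k\widehat\alpha_{j_0,k}\phi_{j_0,k}.$$

**Hard thresholding estimator.** Let $\lambda^2=2M^2\widehat z\ln(n/\widehat z)/n$ and $j_1=\lfloor\log_2(n/\widehat z)\rfloor$. Let $\widehat\beta_{j,k}$ be the average of the $n$ terms $\widehat a_\nu(i)Y_i\psi_{j,k}(X_i)$, after those of modulus greater than $2M^2\widehat z/\lambda$ have been set to zero. This truncation goes back to [5]. Define

$$\widehat f^H_\nu=\sum_k\widehat\alpha_{j_\circ,k}\phi_{j_\circ,k}+\sum_{j=j_\circ}^{j_1}\sum_k\widehat\beta_{j,k}\mathbf 1_{\{|\widehat\beta_{j,k}|\ge10\lambda\}}\psi_{j,k}.$$

## 5 Results

**Theorem 1 (Accuracy of the dual vectors)** *Let the assumptions of Section 2 hold, and let $\alpha\in(0,1)$. There are constants $\kappa,c,C>0$, depending only on $m,M,\alpha$, with the following property. If $\eta\le c$, then with probability at least $1-\alpha$ the vectors $\widehat a_1,\ldots,\widehat a_m$ can be relabelled so that, for all $\nu$ and $d$,*

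$$\|\widehat a_\nu\|_n^2\le Cz_*,\qquad |\langle\widehat a_\nu,w_d\rangle_n-\delta_{\nu,d}|\le C\eta,\qquad |\langle\widehat a_\nu,1\rangle_n-1|\le C\epsilon.$$

**Theorem 2 (Convergence rates of $\widehat f^L_\nu$ and $\widehat f^H_\nu$)** *Keep the setting and the relabelling of Theorem 1, with $c$ small enough, and suppose that $f_\nu\in B^s_{p,r}(M)$. Each of the following bounds holds with probability at least $1-2\alpha$. If $p\ge2$,*

$$\|\widehat f^L_\nu-f_\nu\|_2^2\le C\left\{\Big(\frac{z_*}{n}\Big)^{\frac{2s}{2s+1}}+\frac{z_*}{n\Delta^{2m}}\right\}.$$

*If $p\ge2$, or if $p<2$ and $s>1/p$,*

$$\|\widehat f^H_\nu-f_\nu\|_2^2\le C\left\{\Big(\frac{z_*\ln(n/z_*)}{n}\Big)^{\frac{2s}{2s+1}}+\frac{z_*}{n\Delta^{2m}}\right\}.$$

*Here $C$ may also depend on $s,p,r$ and on the wavelet.*

Thus $\widehat f^H_\nu$ adapts to $z$ and to the smoothness of $f_\nu$. The other curves need no smoothness beyond (3).

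The next theorem shows that every term of (2) is necessary. We use the loss

$$\ell(\widehat f,f)=\min_\pi\sum_{d=1}^m\|\widehat f_{\pi(d)}-f_d\|_2^2,$$

where $\pi$ runs over the permutations of $\{1,\ldots,m\}$.

**Theorem 3 (Minimax rate)** *Consider the block model, with $s\ge1/2$, $p\ge2$ and $r\ge1$. Let $\mathcal C$ be the set of all curves, weights and noise laws satisfying Section 2, with every $f_d\in B^s_{p,r}(M)$. Suppose that $M\ge M_0$ and $z\ge z_0$, where $M_0$ and $z_0$ depend only on $m,s,p,r$ and the wavelet. Then, for every $\alpha\in(0,1)$,*

$$\inf_{\widehat f}\sup_{\mathcal C}\mathbb P\big(\ell(\widehat f,f)\ge cR_n\big)\ge\frac14,\qquad \inf_{\widehat f}\sup_{\mathcal C}\mathbb P\big(\ell(\widehat f,f)>C_\alpha R_n\big)\le\alpha.$$

*The positive constants $c$ and $C_\alpha$ do not depend on $n,L,z,\Delta$. The lower bound also holds for $1\le p<2$.*

For fixed $\Delta$ and $z+z^2/L\le n$, the minimax rate is

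$$\Big(\frac{z+z^2/L}{n}\Big)^{2s/(2s+1)}.$$

The rate of [4] is therefore attainable without knowing the weights exactly when $L\gtrsim z$. If $z$ is bounded, blocks of size two give $n^{-2s/(2s+1)}$, as if the labels were observed.

When the curves approach each other, $R_n/\Delta^2\to0$ if and only if $\eta\to0$. Hence the curves can be resolved if and only if

$$\Delta\gg\Big(\frac zn\Big)^{1/(2m+2)}+\Big(\frac{z^2}{nL}\Big)^{1/(4m)}.$$

For bounded $z$, this limit moves from $n^{-1/(4m)}$ for pairs to $n^{-1/(2m+2)}$ for long blocks.

## 6 Conclusion and perspectives

Not knowing the weights in (1) has two costs. The quantity $z$ is replaced by $z_*$, and a parametric term $z_*/(n\Delta^{2m})$ appears. Some questions remain.

- Our upper bounds hold in probability. For $p<2$ they match the lower bound only up to a logarithm, and the lower bound is proved only for the block model.
- The estimator requires $\Delta$ up to a constant factor. Curves separated at several different scales may lead to other exponents.
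- Step 4 is a nonconvex problem in a dimension depending only on $m$. We have not studied its numerical solution.

## 7 Proofs

The constants in $\lesssim$ and $O(\cdot)$ never depend on $n,K,z,\Delta$. In the upper bounds we apply Markov's inequality several times, at levels summing to at most $\alpha$, and work on the event where all the resulting bounds hold. The constant $\kappa$ is chosen first, and $\eta$ is then taken small enough.

The true values $\varphi_k=\mathbb Ee^{\mathrm ik\tau\xi_1}$ satisfy $|\varphi_k-1|\le k^2\tau^2M^2/2\le1/3$ for $k\le m+1$.

### 7.1 Auxiliary results

**Proposition 1 (Rigidity)** *Let $\theta,\theta'\in[-2M,2M]^m$ have all their gaps in $[\Delta/C_0,C_0\Delta]$. Let $\Omega=\mathrm{diag}(\omega_0,\ldots,\omega_{m+1})$, with $\omega_0=1$ and $1/2\le|\omega_k|\le2$. Suppose that $A$ is invertible and*

$$A(\mathcal V(\theta)+E)\Omega=\mathcal V(\theta')+E', \tag{8}$$

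*where $|E|,|E'|\le\delta\Delta^{m+1}$. If $\delta$ is small enough, then $A$ is within $O(\delta)$ of a permutation matrix. All constants depend only on $m,M,C_0$.*

**Proof of Proposition 1.** Translating $\theta$ or $\theta'$ multiplies the columns of $\mathcal V$ by numbers of modulus one, which can be absorbed in $E,E',\Omega$. We may thus assume $\theta_1=\theta'_1=0$. The points $\zeta_d=e^{\mathrm i\tau\theta_d}$ then have arguments of size at most $1/(2m)$, lie within $O(\Delta)$ of $1$, and have mutual distances of order $\Delta$. The same holds for $\zeta'_d=e^{\mathrm i\tau\theta'_d}$. Put $\delta'=\delta\Delta^{m+1}$.

Identify $q\in\mathbb C^{m+2}$ with the polynomial $\sum_kq_k\zeta^k$, so that $\mathcal V(\theta)q=(q(\zeta_d))_d$. Let $t=(\zeta-1)/\Delta$, and let $\|q\|_\Delta$ be the Euclidean norm of the coefficients of $q$ in powers of $t$. Then

$$\Delta^{\deg q}|q|\lesssim\|q\|_\Delta,\qquad |\mathcal V(\theta)q|\lesssim\|q\|_\Delta.$$

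By Lagrange interpolation in the variable $t$,

$$\|q\|_\Delta\lesssim|\mathcal V(\theta)q|\quad\text{if }\deg q<m. \tag{9}$$

These bounds also hold for $\theta'$.

*A bound for diagonal operators.* Call a polynomial $r$ of degree $m$ *regular* if $\|r\|_\Delta\lesssim\Delta^m$ and $|r_k|\gtrsim1$ for $0\le k\le m$. We claim that, for regular $r$ and every diagonal operator $\Lambda$,

$$\|\Lambda q\|_\Delta\lesssim\Delta^{-m}\|\Lambda r\|_\Delta\|q\|_\Delta\qquad(\deg q\le m). \tag{10}$$

The operator $\mathcal D=\zeta\,d/d\zeta=(\Delta^{-1}+t)\,d/dt$ has norm $O(1/\Delta)$ for $\|\cdot\|_\Delta$. Hence the polynomials $\Delta^{l-m}\mathcal D^lr$, $0\le l\le m$, have bounded norms. Their determinant in the basis $(\zeta^k)$ is

$$\Delta^{-m(m+1)/2}\det(k^l)_{0\le k,l\le m}\prod_kr_k.$$

The determinant of $(t^l)_{0\le l\le m}$ in that basis is $\Delta^{-m(m+1)/2}$. So the determinant of our polynomials in the basis $(t^l)$ is bounded away from zero. Every $q$ of degree at most $m$ is therefore a combination of them with coefficients $O(\|q\|_\Delta)$. Since $\Lambda$ commutes with $\mathcal D$, (10) follows.

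*Two kernel elements.* Let $P$ and $P'$ be the monic polynomials with roots $\zeta_d$ and $\zeta'_d$. Both have $\|\cdot\|_\Delta$-norm $O(\Delta^m)$. Up to sign, each coefficient of $P'$ is a sum of unit complex numbers with arguments of size at most $1/2$. Thus $P'$ is regular.

On polynomials of degree less than $m$ we have $|E'q|\lesssim\delta\|q\|_\Delta$. By (9), the restriction of $\mathcal V(\theta')+E'$ to these polynomials has a bounded inverse. We can therefore find successively $u_0,u_1$, of degree less than $m$ and with $\|u_0\|_\Delta,\|u_1\|_\Delta\lesssim\delta'$, such that

$$r_0=P'+u_0\qquad\text{and}\qquad \zeta r_0+u_1$$

lie in the kernel of $\mathcal V(\theta')+E'$. Note that $|u_0|,|u_1|\lesssim\delta$.

Since $A$ is invertible, (8) shows that $r_1=\Omega r_0$ and $\Omega(\zeta r_0+u_1)$ lie in the kernel of $\mathcal V(\theta)+E$. They are therefore $O(\delta')$ at each $\zeta_d$. By (9), $\|r_1-\omega_mP\|_\Delta\lesssim\delta'$. Both $r_0$ and $r_1$ are thus regular. Applying (10) with $r=r_0$ gives

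$$\|\Omega q\|_\Delta\lesssim\|q\|_\Delta\qquad(\deg q\le m). \tag{11}$$

In particular $\Omega u_1$, and hence $\Omega(\zeta r_0)$, is $O(\delta')$ at each $\zeta_d$.

*The operator $\Omega$ is nearly a dilation.* Put $\mu=\omega_{m+1}/\omega_m$ and $\Lambda=\mathrm{diag}(\omega_{k+1}/\omega_k-\mu)_{0\le k\le m}$. For $\deg q\le m$,

$$\Omega(\zeta q)=\mu\zeta\,\Omega q+\zeta\,\Lambda\Omega q. \tag{12}$$

Taking $q=r_0$ shows that $\Lambda r_1$ is $O(\delta')$ at each $\zeta_d$. Its degree is less than $m$, so $\|\Lambda r_1\|_\Delta\lesssim\delta'$. Now (10) with $r=r_1$ gives $\|\Lambda q\|_\Delta\lesssim\delta\Delta\|q\|_\Delta$.

Let $x_d=(\mu\zeta_d-1)/\Delta$ and $x'_d=(\zeta'_d-1)/\Delta$. By (11) and (12),

$$(\Omega(tq))(\zeta_d)=x_d\,(\Omega q)(\zeta_d)+O(\delta\|q\|_\Delta).$$

The case $q=1$, with (11), shows that the $x_d$ are bounded. By induction, $(\Omega t^l)(\zeta_d)=x_d^l+O(\delta)$ for $l\le m$.

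*Conclusion.* Apply (8) to $t^l$, whose coefficient vector has norm $O(\Delta^{-l})$. With powers taken coordinatewise, we get

$$A\big(x^l+O(\delta)\big)=(x')^l+O(\delta),\qquad 0\le l\le m.$$

Both $x$ and $x'$ are bounded, with coordinates at mutual distances $\gtrsim1$. The equations for $l<m$ thus show that $A$ and $A^{-1}$ are bounded. Comparing them with the equations for $1\le l\le m$ gives

$$A\,\mathrm{diag}(x)=\mathrm{diag}(x')A+O(\delta),$$

that is, $A_{d'd}(x_d-x'_{d'})=O(\delta)$. So all entries of a row of $A$, except at most one, are $O(\delta)$. The row sums are $1+O(\delta)$, by the case $l=0$. Each row is therefore within $O(\delta)$ of a coordinate vector. These coordinate vectors are distinct because $A^{-1}$ is bounded. □

For $1\le l\le4$, put

$$G_l=\frac{2^l}{n}\sum_{i\in I_l}o(i)w(i)^T,\qquad B_l=O^TG_l.$$

**Proposition 2** *If $\eta$ is small enough, then*

$$\|B_2\|\le4,\qquad \|B_2^{-1}\|\lesssim\sqrt{z_*},\qquad |B_3-B_2|+|B_4-B_2|\lesssim n^{-1/2}.$$

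**Proof of Proposition 2.** Write $\sigma_m$ for the $m$-th singular value. Let $\Phi$ be the matrix with columns $\mathbb E\chi(X_1,f_d(X_1)+\xi_1)$, $1\le d\le m$.

*Lower bound for $\sigma_m(\Phi)$.* For $v\in\mathbb R^m$,

$$|\Phi v|^2=D\sum_I\sum_{k=0}^{m-1}|\varphi_k|^2\Big|\int_I\sum_dv_de^{\mathrm ik\tau f_d(x)}dx\Big|^2. \tag{13}$$

Call a cell *good* if it contains a point $x_0$ of the set in (4) and every $f_d$ oscillates by at most $\Delta/4$ on it. By (3) and (4), the number of good cells is at least $D/M-16mM^2/\Delta^2\ge D/(2M)$.

On a good cell, order the values $f_d(x_0)$. Let $y_1,y_2,\ldots$ be the midpoints between consecutive values at which the sign of $v_d$ changes, counting zero as positive. There are at most $m-1$ of them. For a suitable sign, $q(y)=\pm\prod_l\sin(\tau(y-y_l))$ satisfies

$$v_d\,q(f_d(x))\gtrsim\Delta^{m-1}|v_d|$$

throughout the cell. This $q$ is a bounded combination of the $e^{\mathrm ik\tau y}$ with $|k|<m$. Since $v$ is real, negative frequencies give the conjugates of the integrals in (13). Each good cell therefore contributes $\gtrsim\Delta^{2m-2}|v|^2/D$ to (13), and

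$$\sigma_m(\Phi)\gtrsim\Delta^{m-1}. \tag{14}$$

*Lower bound for $\sigma_m(G_1)$.* Let $\Phi^+$ be the pseudo-inverse of $\Phi$, and set

$$u_i=2\cdot\mathbf 1_{\{i\notin I_1\}}S\Phi^+\chi(X_i,Y_i),\qquad v_i=2\cdot\mathbf 1_{\{i\in I_1\}}Sw(i).$$

The pairs $(u_i,v_i)$ are independent, and both components have mean $Sw(i)$. Since $\|\mathbb E\chi\chi^T\|\le m$, (14) gives $\mathbb E|u_i|^2\lesssim z\Delta^{2-2m}$. Also $\mathbb E|v_i|^2\le2z$.

There is a matrix $H$ such that $Ho(i)=S\Phi^+b(i)=\sum_{i'}K_{ii'}u_{i'}$. By orthonormality and (5),

$$\mathbb E|H|^2=\frac1n\sum_i\mathbb E\Big|\sum_{i'}K_{ii'}u_{i'}\Big|^2\lesssim1+\frac{z}{L\Delta^{2m-2}}=\frac{z_*}{z}.$$

Since $K$ has zero diagonal, the matrix $HG_1S=n^{-1}\sum_{i,i'}K_{ii'}u_{i'}v_i^T$ has mean $S\Gamma S$, which is orthogonal. Centering $u_{i'}$ and $v_i$ splits its fluctuation into two linear sums and one degenerate bilinear sum. We bound the linear sums by (5) and the bilinear sum using $|K|^2=n/L$. This gives

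$$\mathbb E|HG_1S-S\Gamma S|^2\lesssim\frac{z}{n\Delta^{2m-2}}+\frac{z^2}{nL\Delta^{2m-2}}\le\eta^2.$$

Consequently, for every $v$,

$$|G_1Sv|\ge\frac{|v|}{2|H|}\gtrsim\sqrt{\frac z{z_*}}\,|v|\ge\frac{|Sv|}{\sqrt{z_*}}.$$

Thus $\sigma_m(G_1)\gtrsim z_*^{-1/2}$.

*Reduction to dimension $m$.* Given Step 1, the matrix $\mathbb P_2[o\chi^T]$ equals $G_1\Phi^T+F$, where $F$ is centered and $\mathbb E|F|^2\lesssim D^2/n$. Therefore

$$|F|\lesssim\frac{1}{\Delta^2\sqrt n}=\frac{\eta\Delta^{m-1}}{\sqrt{z_*}}\lesssim\eta\,\sigma_m(G_1\Phi^T).$$

As $G_1\Phi^T$ has rank $m$, the definition of $O$ gives $\|(I-OO^T)G_1\Phi^T\|\le2|F|$. It follows that $|O^Ty|\ge|y|/2$ for every $y$ in the range of $G_1$. So $\sigma_m(B_1)\gtrsim z_*^{-1/2}$.

The random thinning gives $\mathbb E|G_2-G_1|^2\lesssim D/n\lesssim\eta^2/z_*$, which proves the bound on $B_2^{-1}$. For $l=2,3$, the vectors $a(i)$ are fixed before $I_{l+1}$ is drawn, so $\mathbb E|B_{l+1}-B_l|^2\lesssim1/n$. The bound $\|B_2\|\le4$ follows from the Cauchy–Schwarz inequality. □

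Let $\vartheta_0=(B_2,\varphi)$, with the true $\varphi$. For two candidates, set

$$d_{\vartheta,\vartheta'}(x)=\min_U\{Q_\vartheta(x,U)+Q_{\vartheta'}(x,U)\}.$$

**Proposition 3** *If $\kappa$ is large enough and $\eta$ is small enough, then $\vartheta_0$ is an accepted candidate, and*

$$\|\widehat B^{-1}\|\lesssim\sqrt{z_*},\qquad \int_0^1d_{\vartheta_0,\widehat\vartheta}(x)\,dx\lesssim\epsilon.$$

**Proof of Proposition 3.** Let $j=j(\vartheta_0)$. By Proposition 2, $2^{-j}\lesssim\epsilon$. Given Steps 1 and 2, the mean of $B_2^{-1}N_j$ is the vector of dyadic averages of $f=(f_1,\ldots,f_m)^T$. Its integrated variance is $O(\|B_2^{-1}\|^22^j/n)$, and its integrated squared bias is $O(2^{-j})$ by (3). Hence

$$\int_0^1|\theta^{\vartheta_0}-f|^2\lesssim2^{-j}. \tag{15}$$

The set where $|\theta^{\vartheta_0}-f|>\Delta/4$ has measure $O(\epsilon/\Delta^2)=O(\eta)$. So $\vartheta_0$ is a candidate.

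Each $Q_\vartheta(x,\cdot)$ is finite, convex, coercive and $\|B^{-1}\|$-Lipschitz. By Fenchel duality, $T=T_{\vartheta,\vartheta'}(x)$ is well defined and satisfies

$$d_{\vartheta,\vartheta'}(x)=-Q^*_\vartheta(x,T)-Q^*_{\vartheta'}(x,-T),\qquad |T|\le\sqrt n\,2^{-\max(j(\vartheta),j(\vartheta'))}. \tag{16}$$

Moreover $T_{\vartheta',\vartheta}=-T_{\vartheta,\vartheta'}$. We shall use the following known fact.

**Lemma 1 (Maximal inequality)** *Let $\{F_t\}$ be a family of real functions definable in $\mathbb R_{\mathrm{an}}$, the real field with restricted analytic functions. For independent $U_i$ and any subfamily with envelope $\overline F$,*

$$\mathbb E\sup_t\Big|\sum_i\big(F_t(U_i)-\mathbb EF_t(U_i)\big)\Big|\le C\Big(\sum_i\mathbb E\overline F(U_i)^2\Big)^{1/2},$$

*where $C$ depends only on the family.*

Indeed, $\mathbb R_{\mathrm{an}}$ is o-minimal [16], so the subgraphs form a Vapnik–Chervonenkis class [13]. The bound then follows from [17, Theorems 2.6.7 and 2.14.1]. The symmetrization and chaining used there do not require identical distributions.

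Condition on Steps 1–3 and fix a level $j'$. For candidates $\vartheta'$ of that level, $T_{\vartheta_0,\vartheta'}(x)$ is a function of $(\vartheta_0,\vartheta',N_j(x),N_{j'}(x))$. This function depends only on $m$ and $M$. It is definable in $\mathbb R_{\mathrm{an}}$, because the exponentials in (6) have bounded arguments. Since the $N_j$ are step functions, definability also ensures that Step 4 can be carried out measurably.

By Lemma 1 and (16), the supremum over these $\vartheta'$ of the centered empirical term in (7) has mean $O(2^{-\max(j,j')})$. It exceeds $t\,2^{-\min(j,j')}$ with probability $O(2^{-|j-j'|}/t)$, which is summable in $j'$. The centered term is therefore $O(2^{-j}+2^{-j(\vartheta')})$ simultaneously for all $\vartheta'$.

With $T=T_{\vartheta_0,\vartheta'}$, the mean of the empirical term is

$$\int_0^1\langle T(x),B_3\mathcal V(f(x))\,\mathrm{diag}(\varphi)\rangle\,dx.$$

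By Proposition 2 and (16), replacing $B_3$ by $B_2$ changes it by $O(2^{-j})$. Put $U_0(x)=B_2\mathcal V(f(x))\,\mathrm{diag}(\varphi)$. The definition of $Q^*$ and the choice $u=f(x)-\theta^{\vartheta_0}(x)$ in (6) give

$$\langle T(x),U_0(x)\rangle-Q^*_{\vartheta_0}(x,T(x))\le Q_{\vartheta_0}(x,U_0(x))\lesssim|f(x)-\theta^{\vartheta_0}(x)|^2.$$

By (15), $\vartheta_0$ is accepted when $\kappa$ is large.

It follows that $j(\widehat\vartheta)\ge j$, which gives the bound on $\widehat B^{-1}$. Finally, add the inequalities (7) for $(\vartheta_0,\widehat\vartheta)$ and $(\widehat\vartheta,\vartheta_0)$. The empirical terms cancel, and (16) gives $\int d_{\vartheta_0,\widehat\vartheta}\le4\kappa2^{-j}\lesssim\epsilon$. □

For the lower bounds, let $g$ be the standard logistic density. For bounded $u$ and each fixed $l$, it satisfies $g(y+u)\asymp g(y)$ and $|g^{(l)}(y+u)|\lesssim g(y)$. Put $\|h\|_g^2=\iint h(x,y)^2/g(y)\,dx\,dy$.

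**Proposition 4** *In each block of size $L+1$, independently, draw $Z$ uniformly from $[-1,1]^{m-1}$. Then draw $L+1$ independent observations with density $h_0+\gamma\sum_{k=1}^{m-1}Z_kh_k$. Let $\mathbf P$ be the law of the $n$ observations. Define $\mathbf P'$ in the same way from $h_0,h'_1,\ldots,h'_{m-1}$. If all these densities are $\gtrsim g$, the squared Hellinger distance satisfies*

$$\mathsf H^2(\mathbf P,\mathbf P')\lesssim n\sum_{k=1}^{m-1}\|h'_k-h_k\|_g^2\,\min\big\{\gamma^2,\ L\gamma^4(\|h_k\|_g+\|h'_k\|_g)^2\big\}.$$

**Proof of Proposition 4.** For $t\in[0,1]$, put

$$\dot h_k=h'_k-h_k,\qquad h_{k,t}=h_k+t\dot h_k,\qquad q=h_0+\gamma\sum_kZ_kh_{k,t}.$$

A block $(o_1,\ldots,o_{L+1})$ has density $P_t=\mathbb E_Z\prod_iq(o_i)$. Its derivative is $\dot P_t=\sum_k\mathbb E_Z[F_k\prod_iq(o_i)]$, where

$$F_k=\gamma Z_k\sum_i\frac{\dot h_k(o_i)}{q(o_i)}.$$

Integration by parts gives $\mathbb E[Z_kF(Z)]=\mathbb E[\tfrac12(1-Z_k^2)\partial_kF(Z)]$ for smooth $F$. In the formula for $\dot P_t$, we may therefore replace $F_k$ by

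$$\widetilde F_k=\frac{\gamma^2(1-Z_k^2)}2\sum_{i\ne i'}\frac{\dot h_k(o_i)}{q(o_i)}\,\frac{h_{k,t}(o_{i'})}{q(o_{i'})}.$$

Both $\dot h_k$ and $h_{k,t}$ integrate to zero. Given $Z$, the first sum is thus centered and the second is degenerate, so

$$\mathbb EF_k^2\lesssim(L+1)\gamma^2\|\dot h_k\|_g^2,\qquad \mathbb E\widetilde F_k^2\lesssim(L+1)L\gamma^4\|\dot h_k\|_g^2\|h_{k,t}\|_g^2.$$

By the Cauchy–Schwarz inequality, $\int\dot P_t^2/P_t\lesssim\sum_k\min(\mathbb EF_k^2,\mathbb E\widetilde F_k^2)$. To conclude, use $\mathsf H^2(P_0,P_1)\le\int_0^1\int\dot P_t^2/P_t\,dt$ and sum over the $n/(L+1)$ blocks. □

### 7.2 Proofs of the main results

**Proof of Theorem 1.** Put $A=\widehat B^{-1}B_2$. By Proposition 3, $d_{\vartheta_0,\widehat\vartheta}\lesssim\epsilon$ outside a set of measure $1/(8M)$. Remove also the two sets on which $\theta^{\vartheta_0}$ or $\theta^{\widehat\vartheta}$ has a gap greater than $2M\Delta$. The total measure removed is less than $1/(2M)$. The remaining set therefore contains a point $x_1$ where all gaps of $\theta^{\vartheta_0}$ are at least $\Delta/2$. It also contains a point $x_2$ with the same property for $\theta^{\widehat\vartheta}$.

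At either point $x$, choose $U$ attaining $d_{\vartheta_0,\widehat\vartheta}(x)$, and $u,u'$ attaining the two minima (6). Set $\theta=\theta^{\vartheta_0}(x)+u$ and $\theta'=\theta^{\widehat\vartheta}(x)+u'$. We have $|u|,|u'|\lesssim\sqrt\epsilon\le\sqrt\eta\,\Delta$. Taylor's formula gives

$$B_2^{-1}U=(\mathcal V(\theta)+E)\,\mathrm{diag}(\varphi),\qquad \widehat B^{-1}U=(\mathcal V(\theta')+E')\,\mathrm{diag}(\widehat\varphi),$$

with $|E|,|E'|\lesssim\epsilon$. Thus (8) holds at both points, with the same $A$ and with $\omega_k=\varphi_k/\widehat\varphi_k$.

We next show that $\theta'$ is also separated at $x_1$. When all gaps of $\theta$ are $O(\Delta)$, the determinant of the first $m$ columns of $\mathcal V(\theta)+E$ has modulus

$$\prod_{d<d'}|e^{\mathrm i\tau\theta_d}-e^{\mathrm i\tau\theta_{d'}}|+O\big(\eta\Delta^{m(m-1)/2}\big).$$

To see this, use the polynomial basis $((\zeta-e^{\mathrm i\tau\theta_1})/\Delta)^l$, $l<m$. In that basis the entries of $\mathcal V(\theta)$ are bounded and those of $E$ are $O(\epsilon\Delta^{1-m})$. The same formula holds for $\theta'$ and $E'$.

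Taking these determinants in (8) at $x_2$ gives $|\det A|\gtrsim1$. Taking them at $x_1$ then shows that the product of the gaps of $\theta'$ is $\gtrsim\Delta^{m(m-1)/2}$. Each of these gaps is $O(\Delta)$, so each is of order $\Delta$.

Proposition 1 now applies at $x_1$, with $\delta\asymp\eta$. Hence $A$ is within $O(\eta)$ of a permutation matrix. The column $k=0$ of (8) then shows that the row sums of $A$ are $1+O(\epsilon)$. By Propositions 2 and 3,

$$\big(\langle\widehat a_\nu,w_d\rangle_n\big)_{\nu,d}=\widehat B^{-1}B_4=A+O(\epsilon),\qquad \|\widehat a_\nu\|_n^2\le256\|\widehat B^{-1}\|^2\lesssim z_*.$$

Since $\sum_dw_d\equiv1$, all three assertions follow. □

**Proof of Theorem 2.** Condition on Steps 1–4, on the event of Theorem 1. The observations indexed by $I_4$ have not been used, and $\widehat a_\nu$ vanishes outside $I_4$. Let

$$\overline f=\sum_d\langle\widehat a_\nu,w_d\rangle_nf_d.$$

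By Theorem 1 and (4),

$$\overline f-f_\nu=\sum_{d\ne\nu}\langle\widehat a_\nu,w_d\rangle_n(f_d-f_\nu)+(\langle\widehat a_\nu,1\rangle_n-1)f_\nu=O(\eta\Delta+\epsilon).$$

Therefore

$$\|\overline f-f_\nu\|_2^2\lesssim\frac{z_*}{n\Delta^{2m}}. \tag{17}$$

The $\widehat\alpha_{j,k}$ are unbiased for the coefficients of $\overline f$, with variance at most $2M^2\widehat z/n$. For $p\ge2$, it follows that

$$\mathbb E\|\widehat f^L_\nu-f_\nu\|_2^2\lesssim\frac{2^{j_0}\widehat z}{n}+2^{-2j_0s}+\|\overline f-f_\nu\|_2^2. \tag{18}$$

The first assertion follows from (17), the bound $\widehat z\lesssim z_*$ and Markov's inequality.

Let $\overline\beta_{j,k}$ and $\beta_{j,k}$ be the coefficients of $\overline f$ and $f_\nu$. The $i$-th term defining $\widehat\beta_{j,k}$ has second moment at most $2M^2\widehat a_\nu(i)^2$, so the truncation bias is at most $\lambda$. As in [4, Proposition 3], Bernstein's inequality gives

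$$\mathbb P\big(|\widehat\beta_{j,k}-\overline\beta_{j,k}|>5\lambda\big)\le2(\widehat z/n)^2.$$

Outside an event of probability $4\widehat z/n\lesssim\eta^2$, all these deviations with $j\le j_1$ are at most $5\lambda$. Each thresholded coefficient is then within $2\min(|\overline\beta_{j,k}|,10\lambda)$ of $\overline\beta_{j,k}$. Treating the scaling coefficients by Markov's inequality, we obtain

$$\|\widehat f^H_\nu-f_\nu\|_2^2\lesssim\frac{\widehat z}{n}+\|\overline f-f_\nu\|_2^2+\sum_{j\le j_1}\sum_k\min(\beta_{j,k}^2,\lambda^2)+\sum_{j>j_1}\sum_k\beta_{j,k}^2.$$

For the stated range of $(s,p)$, the last two sums are $O(\lambda^{4s/(2s+1)})$. This deterministic bound is established in the proof of [4, Theorem 2], in the treatment of the terms $S_2$, $S_4$ and $T$. Together with (17), it gives the second assertion. □

**Proof of Theorem 3.**

*Upper bound.* With $\widehat a_\nu\equiv1$, the function $\overline f$ is a convex combination of the curves. So (18) gives an error $O(n^{-2s/(2s+1)}+\Delta^2)$. If $\eta>c$, this is $O(R_n)$, because $z_*/(n\Delta^{2m})=\eta^2\Delta^2$. If $\eta\le c$, use this estimator or the linear estimator of Theorem 2, whichever has the smaller bound. A union bound over $\nu$ completes the argument.

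*A prior on the weights.* Let $\overline w$ be a positive probability vector. Let $v_0\equiv1,v_1,\ldots,v_{m-1}$ be an orthogonal basis of $\ell^2(\overline w)$. On each block, with $Z$ as in Proposition 4, set

$$w_d=\overline w_d\Big(1+\gamma\sum_{k=1}^{m-1}Z_kv_k(d)\Big),\qquad \gamma=C_1/\sqrt z.$$

The smallest eigenvalue of the average over blocks of $(1,Z)(1,Z)^T$ is almost surely positive, since there are at least $m$ blocks. It tends to $1/3$ as the number of blocks grows. It therefore exceeds a fixed positive constant with probability at least $0.95$, whatever that number is. On this event, and for $\gamma\le1$, the smallest eigenvalue of $\Gamma$ is $\gtrsim\gamma^2$.

We choose $C_1$ so that (5) holds on this event, and then $z_0$ so that $\gamma\le1$ and $w_d\ge\overline w_d/2$. A lower bound on an error probability under this prior loses at most $0.05$ when transferred to $\mathcal C$.

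If the noise has density $g_\xi$, the observations have the form considered in Proposition 4, with

$$h_k(x,y)=\sum_d\overline w_dv_k(d)g_\xi(y-f_d(x)).$$

We shall use

$$\min\{\gamma^2,L\gamma^4\Delta^{2m-2}\}\lesssim1/z_*. \tag{19}$$

All curves and noise laws below satisfy the assumptions once $M_0$ is large enough.

*Lower bound of order $\min\{\Delta^2,z_*/(n\Delta^{2m})\}$.* We match moments by Gauss quadrature, as in [18]. Let $t_d$ and $\overline w_d$ be the nodes and weights of the $m$-point rule for the standard normal law. This rule is exact up to degree $2m-1$. Let $H_k$ be the monic Hermite polynomials for that law, and let $\Delta'=\Delta/\min_{d\ne d'}|t_d-t_{d'}|$. For $\rho\in[1,2]$ and $0\le k<m$, define the signed measures

$$\mu_k^\rho=\sum_d\overline w_d\,\rho^{-k}H_k(t_d)\,\delta_{\rho\Delta't_d}.$$

Exactness of the rule gives, as $u\to0$,

$$\int e^{uy/\Delta'}\mu_k^\rho(dy)=u^ke^{\rho^2u^2/2}+O(u^{2m-k}). \tag{20}$$

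We compare two models with constant curves:

- $f_d=\Delta't_d$, $v_k(d)=H_k(t_d)$ and $g_\xi=g*\mu_0^\rho$;
- $f_d=\rho\Delta't_d$, $v_k(d)=\rho^{-k}H_k(t_d)$ and $g_\xi=g*\mu_0^1$.

Both noise laws are centered. We have $h_k=g*\mu_0^\rho*\mu_k^1$ and $h'_k=g*\mu_0^1*\mu_k^\rho$. In particular, $h_0=h'_0$.

By (20), the moments of $\mu_0^\rho*\mu_k^1$ and $\mu_0^1*\mu_k^\rho$ vanish below order $k$ and agree below order $2m-k$. This holds for every $\rho$, and the two measures coincide when $\rho=1$. Apply Taylor's formula in $\Delta'$ to $h_k$, $h'_k$ and $\partial_\rho(h'_k-h_k)$. This yields

$$|h_k|+|h'_k|\lesssim\Delta^kg,\qquad |h'_k-h_k|\lesssim(\rho-1)\Delta^{2m-k}g.$$

Proposition 4 and (19) give

$$\mathsf H^2\lesssim n(\rho-1)^2\min\{\gamma^2\Delta^{2m+2},L\gamma^4\Delta^{4m}\}\lesssim\frac{(\rho-1)^2}{\eta^2}.$$

Take $\rho-1=c_0\min(1,\eta)$, with $c_0$ so small that the total variation distance is at most $0.1$. The Euclidean norms of the two vectors of curves differ by a constant times $(\rho-1)\Delta$. Their loss is therefore $\gtrsim\Delta^2\min(1,\eta^2)$, whatever the permutation. Since $\sqrt\ell$ is a pseudo-metric, every estimator incurs a loss of this order with probability at least $0.4$ somewhere in $\mathcal C$.

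*Lower bound of order $(z_*/n)^{2s/(2s+1)}$.* In view of the previous bound, we only need to treat the case $\epsilon^{4s/(2s+1)}\ge\epsilon^2/\Delta^{2m}$. Let $J=\lceil\epsilon^{-2/(2s+1)}\rceil$. Then $J\ge\Delta^{-2m}$, and $s\ge1/2$ gives $J^{-s}\le\Delta^m$.

Let $b_0$ be smooth, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Let $b_1,\ldots,b_J$ be rescaled copies of a fixed smooth bump, of height $c_0J^{-s}$ and width $1/(2J)$, with disjoint supports in $[1/2,1]$. For $u\in\{-1,1\}^J$, define

$$f^u_d=d\Delta\,b_0+(-1)^d\sum_{l=1}^Ju_lb_l.$$

These curves have bounded Besov and $1/2$-Hölder norms, and they satisfy (4). Take

$$g_\xi=g,\qquad \overline w_d=2^{1-m}\binom{m-1}{d-1},\qquad v_{m-1}(d)=(-1)^d,$$

and complete $v_0,v_{m-1}$ to an orthogonal basis.

For $x\ge1/2$, write $v=\sum_lu_lb_l(x)$. Then

$$g(y-f^u_d(x))=\frac{g(y-v)+g(y+v)}2+(-1)^d\,\frac{g(y-v)-g(y+v)}2.$$

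Thus only $h_{m-1}$ depends on $u$, and $|h_{m-1}|\lesssim J^{-s}g$ on this half of the interval. For $x<1/2$, the function $h_{m-1}$ is a multiple of an $(m-1)$-th difference of $g$ with step $\Delta b_0(x)$. Altogether, $\|h_{m-1}\|_g\lesssim\Delta^{m-1}$.

Changing one sign $u_l$ changes $h_{m-1}$ by a function of squared norm $O(c_0^2J^{-2s-1})$. By Proposition 4 and (19), the two corresponding laws satisfy

$$\mathsf H^2\lesssim c_0^2\,nJ^{-2s-1}/z_*\le c_0^2.$$

For small $c_0$, their total variation distance is at most $0.1$. We now use Assouad's argument. When $u$ is uniform, any estimator of $u$ makes at least $0.45J$ errors on average. It therefore makes at least $J/10$ errors with probability at least $0.35$.

Any permutation other than the identity costs at least $\Delta^2/4\ge J^{-2s}/4$ on $[0,1/4]$. Hence

$$\ell(f^u,f^{u'})\gtrsim J^{-2s-1}\,\#\{l:u_l\ne u'_l\}.$$

Estimating $u$ by the $f^u$ nearest to $\widehat f$, we conclude that $\ell(\widehat f,f)\gtrsim J^{-2s}\asymp(z_*/n)^{2s/(2s+1)}$ with probability at least $0.3$ somewhere in $\mathcal C$.

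*Lower bound of order $n^{-2s/(2s+1)}$.* Fix admissible weights, take standard normal noise, and reveal the labels. Let $f_d=d\Delta+\sum_lu_lb_l$, now with $J=\lceil n^{1/(2s+1)}\rceil$. Changing one sign gives a Kullback–Leibler divergence $O(c_0^2nJ^{-2s-1})=O(c_0^2)$. The loss $\ell$ dominates the squared error on the average of the $m$ curves, which does not depend on their labelling. The same Assouad argument gives the stated order.

The largest of the applicable lower bounds is of order $R_n$. □
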